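# What Are the Penalty Parameters Worth in Dynamic Programming Decompositions for Network Revenue Management with Customer Choice?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition method of Kunnumkal and Topaloglu (2010) coordinates its single-leg problems through revenue allocations and penalty parameters. We ask how much the penalty parameters tighten the upper bound on the optimal total expected revenue. We consider a horizon of $\tau$ time periods and no group reservations. Our class of choice models includes every random utility model in which offering one more itinerary strictly increases the probability of a sale. Within this class, the answer is a dichotomy. Under a Markov chain choice model, revenue allocations alone come within $o(\log\tau)$ of the piecewise-linear bound, for each fixed network and uniformly in the capacities. Under every other choice model, there are a two-leg network, revenues and capacities for which the penalty parameters are worth $\Theta(\sqrt\tau)$, the largest possible order. We also give random utility models, arbitrarily close to a logit model, under which a family of penalty terms chosen in advance must be exponentially large to come within $o(\sqrt\tau)$ of the piecewise-linear bound on all networks.

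Keywords: Network revenue management; Markov chain choice model; Lagrangian relaxation.

When a network revenue management problem is split by flight legs, the resulting single-leg problems may disagree about which itineraries to offer. Kunnumkal and Topaloglu (2010) use two devices against this disagreement in their AP decomposition. Revenue allocations pay a leg when an itinerary is *sold*, and penalty parameters pay or charge a leg when an itinerary is *offered*. The second device is expensive. Under the logit model, it turns the maximization in each single-leg problem into an assortment problem with product costs, which is NP-hard in general; see Kunnumkal and Martínez-de-Albéniz (2019). Yet the proof that AP decomposition improves on the earlier bounds sets every penalty parameter to zero.

In this paper, we ask what the penalty parameters contribute. The relevant scale is $\sqrt\tau$, where $\tau$ is the length of the decision horizon. This is the largest order by which a decomposition can improve on the deterministic linear program of Liu and van Ryzin (2008) on a fixed network. We find that whether the penalty parameters can matter at this scale is decided by the choice model alone. The dividing line is the Markov chain choice model of Blanchet, Gallego and Goyal (2016). The logit model with disjoint consideration sets, on which AP decomposition was originally tested, lies on the side where they cannot.

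Several papers compare decomposition bounds. Under independent demands, Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that the relaxation of Topaloglu (2009) equals the piecewise-linear bound. This is the best bound that the linear programming approach yields from value function approximations that separate by legs. Meissner and Strauss (2012) study such approximations under customer choice. The work closest to ours is Kunnumkal and Talluri (2019). They show that itinerary-specific multipliers can fall short of the piecewise-linear bound under customer choice, whereas one multiplier for each offer set attains it. They also point out that this bound is intractable even under a single-segment logit model. To our knowledge, it was not known how the shortfall grows with the horizon, which choice models make it large, or whether exponentially many multipliers are needed.

Other related work takes a different view. Brown and Zhang (2023) give conditions under which the gap between Lagrangian and separable approximations is bounded independently of the number of subproblems. We fix the subproblems and let the horizon grow. Cifuentes, Dey and Xu (2024) ask which redundant coupling constraints tighten Lagrangian duals in integer programming. Li, Wang and Zhang (2026) obtain a constant regret policy under the logit model by means of a Gaussian-smoothed benchmark, which is not a decomposition by legs.

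Our contributions, under the assumptions in Section 1, are as follows. 1) Under the Markov chain choice model, revenue allocations alone come within $O(\sqrt{\ln\tau}\,\ln\ln\tau)$ of the piecewise-linear bound on a fixed network. The result needs no nondegeneracy condition and allows demand to change between a fixed number of long phases. 2) Under every other choice model, the penalty parameters are worth $\Theta(\sqrt\tau)$ on some network with two legs. 3) Under some random utility models, closing the gap to $o(\sqrt\tau)$ on all networks requires exponentially many penalty terms.

Section 1 formulates the problem and the bounds. Section 2 represents the bounds through offer schedules. Section 3 treats the Markov chain choice model and Section 4 treats the other choice models.

# 1 Problem Formulation

The set of flight legs is $\mathcal L$ and the set of itineraries is $\mathcal J$. Leg $i$ has integer capacity $c_i\ge0$ and is used by a nonempty set of itineraries $\mathcal J_i$. A sale of itinerary $j$ earns $r_j\ge0$ and takes one seat on each leg that it uses. The time periods are $1,\ldots,\tau$, with $\tau\ge3$.

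If we offer $S\subseteq\mathcal J$ in a period, then itinerary $j$ is sold with probability $P_j(S)$, which is zero for $j\notin S$. At most one itinerary is sold in a period. We write $P(S)$ for the vector of these probabilities and let
$$P_B(S)=\sum_{j\in B}P_j(S),\qquad R(S)=r\cdot P(S),\qquad \rho_i(S)=P_{\mathcal J_i}(S).$$
We call $\rho_i(S)$ the *rate* of $S$ on leg $i$. We abbreviate $S\cup\{k\}$ and $S\setminus\{k\}$ as $S+k$ and $S-k$.

Throughout the paper, choice models are *admissible*, which means the following.

- **(A1)** $P_j(S+k)\le P_j(S)$ for all $j\in S$ and $k\notin S$.
- **(A2)** $P_{\mathcal J}(S+k)>P_{\mathcal J}(S)$ for all $k\notin S$.
- **(A3)** $P_{\mathcal J}(\cdot)$ is submodular.

Every random utility model satisfies (A1) and (A3). It satisfies (A2) if each itinerary is, with positive probability, the only one preferred to leaving. Applying (A1) to $B$ and to its complement and using (A2), we obtain, for $k\notin S$,
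$$P_B(S+k)>P_B(S)\ \text{ if }k\in B,\qquad P_B(S+k)\le P_B(S)\ \text{ if }k\notin B.\tag{1}$$
In particular, $P_j(S)>0$ for $j\in S$, so $\rho_i(S)=0$ exactly when no itinerary in $S$ uses leg $i$.

The problem is stationary unless we say otherwise. In Section 2 and Theorem 1, we also allow the horizon to consist of consecutive *phases*, each with its own itineraries, revenues and admissible choice model. We suppress the phase in the notation.

To treat all decompositions at once, we fix a *feature map* $\phi:2^{\mathcal J}\to\mathbb R^d$. Given revenue allocations $\alpha_{it}\in\mathbb R^{\mathcal J}$ and penalty parameters $\beta_{it}\in\mathbb R^d$, leg $i$ solves
$$v_{it}(x)=\max_S\Big\{\alpha_{it}\cdot P(S)+\beta_{it}\cdot\phi(S)+\rho_i(S)\big[v_{i,t+1}(x-1)-v_{i,t+1}(x)\big]\Big\}+v_{i,t+1}(x),\tag{2}$$
where $v_{i,\tau+1}=0$ and only sets with $\rho_i(S)=0$ are allowed at $x=0$. The resulting bound is
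$$Z_\phi=\min\Big\{\sum_{i}v_{i1}(c_i)\ :\ \sum_i\alpha_{it}=r,\ \ \sum_i\beta_{it}=0\ \text{ for all }t\Big\}.$$

Three feature maps are of special interest.

- With no features, we have revenue allocations alone, and we write $Z_{RA}$.
- If $\phi(S)$ is the incidence vector of $S$, then we have AP decomposition, and we write $Z_{AP}$.
- If $\phi$ has one indicator for each offer set, then we write $Z_{PL}$. Such multipliers attain the piecewise-linear bound by Kunnumkal and Talluri (2019). Our proofs do not use this identification.

Let $V$ be the optimal total expected revenue and $Z_{LP}$ the optimal value of the deterministic linear program. We have
$$V\le Z_{PL}\le Z_{AP}\le Z_{RA}\le Z_{LP}.$$
The outer inequalities follow from the proofs of Propositions 1 and 2 in Kunnumkal and Topaloglu (2010). The inner ones hold because more multipliers can only lower the minimum.

# 2 Representing the Bounds through Offer Schedules

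## 2.1 Feasible Schedules

A *schedule* $h=(h_1,\ldots,h_\tau)$ gives a probability distribution over offer sets for each period. An *implementation* of $h$ on leg $i$ starts with $X_1=c_i$ seats. In period $t$, it chooses $S_t$ by a randomized rule depending on $X_t$, in such a way that $S_t$ has distribution $h_t$. It then loses a seat with probability $\rho_i(S_t)$. We allow $X_t$ to become negative.

The *overflow* $o_i(h)$ is the minimum, over all implementations, of
$$\mathbb E[-X_{\tau+1}]^+=\sum_t\mathbb E\big\{\rho_i(S_t)\,\mathbf 1(X_t\le0)\big\}.\tag{3}$$
The schedule is *feasible for leg $i$* if $o_i(h)=0$. Rules that depend on more information than $X_t$ add nothing, since each such rule has a Markov counterpart with the same state-action frequencies.

The next lemma is the usual duality for weakly coupled dynamic programs; compare Adelman and Mersereau (2008).

**Lemma 1** *Consider families of schedules $\{h^i:i\in\mathcal L\}$ such that $h^i$ is feasible for leg $i$ and, for every $t$, the mean of $(P(S),\phi(S))$ under $h^i_t$ does not depend on $i$. Then $Z_\phi$ is the largest value of $\sum_t\sum_Sh^i_t(S)R(S)$ over such families. In particular, $Z_{PL}$ is the largest revenue of one schedule that is feasible for all legs.*

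**Proof** The feasible schedules for leg $i$ form a polytope, being a projection of the state-action frequencies of (2). The value $v_{i1}(c_i)$ is the maximum of $\sum_t\sum_Sh^i_t(S)[\alpha_{it}\cdot P(S)+\beta_{it}\cdot\phi(S)]$ over this polytope. Linear programming duality lets us exchange these maximizations with the minimization over $(\alpha,\beta)$. The inner minimum is then $-\infty$ unless the means agree, in which case it equals the stated revenue. □

We now fix a leg and drop its index. Let $\mathcal R$ be the finite set of its rates, which contains zero. Let $\Delta$ be the smallest difference between two distinct rates of the same leg, taken over all legs. For a schedule $h$, we define
$$N_t(\rho)=\sum_Sh_t(S)[\rho-\rho(S)]^+,\qquad \mu_t=c-\sum_{u<t}\sum_Sh_u(S)\rho(S).$$
For integer $b$, we let $\psi_1(b)=[b-c]^+$ and
$$\psi_{t+1}(b)=\max_{\rho\in\mathcal R}\big\{(1-\rho)\,\psi_t(b)+\rho\,\psi_t(b+1)-N_t(\rho)\big\}.\tag{4}$$

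This recursion computes the overflow. The implementation behind it gives the highest rates to the largest inventories, an idea that also underlies the magician's strategy of Alaei (2014).

**Lemma 2** *Every implementation satisfies $\mathbb E[b-X_t]^+\ge\psi_t(b)$ for all $b$ and $t$, and some implementation satisfies all of these with equality. Thus, $o(h)=\psi_{\tau+1}(0)$.*

**Proof** Let $f_t(b)=\mathbb E[b-X_t]^+$. We have $\mathbb P\{X_t\le b\}=f_t(b+1)-f_t(b)$ and $f_{t+1}(b)=f_t(b)+\mathbb E\{\rho(S_t)\mathbf 1(X_t\le b)\}$. For every $\rho\in\mathcal R$,
$$\rho(S_t)\,\mathbf 1(X_t\le b)\ge\rho\,\mathbf 1(X_t\le b)-[\rho-\rho(S_t)]^+.$$
Taking expectations and using induction gives $f_t\ge\psi_t$.

The displayed inequality is an equality if $\rho(S_t)\le\rho$ on $\{X_t\le b\}$ and $\rho(S_t)\ge\rho$ elsewhere. If we couple $X_t$ and $\rho(S_t)$ comonotonically in each period, then such a $\rho\in\mathcal R$ exists for every $b$. □

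We extend $\psi_t$ to the real line by linear interpolation. By Lemma 2, it is convex with slopes increasing from zero to one. Jensen's inequality and repeated use of one rate $\rho\in\mathcal R$ in (4) give, for $t\le t'$ and integer $b$,
$$\psi_{t'}(b)\ge\max\Big\{[b-\mu_{t'}]^+,\ \ \mathbb E\,\psi_t\big(b+\mathrm{Bin}(t'-t,\rho)\big)-\sum_{u=t}^{t'-1}N_u(\rho)\Big\}.\tag{5}$$

For an upper bound, let $\Lambda=\sqrt{\tau\ln\tau}$. In the implementation that ignores $X_t$, sales in different periods are independent. Hoeffding's (1963) inequality and Lemma 2 therefore give $\psi_t(\mu_t+y)\le y^++\tau e^{-2\Lambda^2/\tau}\le y^++1$ whenever $|y|\ge\Lambda$. By convexity, for all $y$,
$$\psi_t(\mu_t+y)\le1+\max\{0,\ y,\ (y+\Lambda)/2\}.\tag{6}$$

A schedule with a small overflow can be repaired at a small cost.

**Lemma 3** *There are numbers $0\le e_t(S)\le h_t(S)$ with $\sum_{t,S}e_t(S)\le o(h)/\Delta$ and the following property. Any schedule obtained from $h$ by moving, in each period $t$, probability at least $e_t(S)$ from each nonempty $S$ to the empty set is feasible for the leg.*

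**Proof** Take an optimal implementation. Let $e_t(S)=\mathbb P\{S_t=S,\,X_t\le0\}$ if $\rho(S)>0$, and let $e_t(S)=0$ otherwise. The bound on the sum follows from (3).

Run this implementation as a simulation. The actual leg replaces $S_t$ by the empty set whenever $X_t\le0$ and $\rho(S_t)>0$. It uses independent randomization to make any further replacements that are prescribed. When it does offer $S_t$, it shares the simulated sale outcome. Its inventory is always at least $X_t^+$, so it never offers a seat that it lacks. □

An optimal solution of the deterministic linear program is a schedule with $\mu_{\tau+1}\ge0$ on every leg. The implementation that ignores $X_t$ shows that its overflows are at most $\sqrt\tau/2$. Moving the largest of the amounts that Lemma 3 requires for the different legs, we obtain
$$Z_{LP}-Z_{PL}=O(\sqrt\tau).\tag{7}$$
Revenue allocations can already gain this order. With one leg we have $Z_{RA}=V$, which is $\Theta(\sqrt\tau)$ below $Z_{LP}$ when a single itinerary sells with probability $1/2$ and the capacity is $\tau/2$.

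## 2.2 Making Corrections in a Short Window

The next lemma is our main estimate. It shows that (5) is nearly tight when a schedule makes its corrections in a short final window.

**Lemma 4** *Suppose that a schedule uses the same distribution $g$ in the $w$ periods $t,\ldots,t+w-1$ of one phase, and write $N=N_t$. Suppose that $g$ gives probability at least $\omega$ to the sets with rate $\rho^\circ$, where $\omega w\Delta\ge2\Lambda$. The following hold for all integers $b$, with a constant $C$ that depends only on the rates of the legs.*

*(a) If $g$ also gives probability at least $\omega$ to sets with rates other than $\rho^\circ$, then $\psi_{t+w}(b)\le[b-\mu_{t+w}]^++C/\omega$.*

*(b) If the $\ell\ge1$ periods before $t$ use only sets with rate $\rho^\circ$, then*
$$\psi_{t+w}(b)\le\max\Big\{[b-\mu_{t+w}]^+,\ \mathbb E\,\psi_{t-\ell}\big(b+\mathrm{Bin}(\ell+w,\rho^\circ)\big)-wN(\rho^\circ)\Big\}+\frac C\omega+\frac{C\,w\ln\ln\tau}{\sqrt\ell}.$$

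**Proof** By (4), $\psi_{t+w}(b)$ is the value of the following control problem. We start at position $b$. In each of $w$ steps, we choose $\rho\in\mathcal R$, pay $N(\rho)$ and move up by one with probability $\rho$. At the end, we collect $\psi_t$ at the final position.

Give each rate its own independent sequence of Bernoulli variables, and let $M_\rho(n)$ be the centered sum of its first $n$ terms. Suppose that an optimal control uses $\rho$ a total of $n_\rho$ times. Put $M_\rho=M_\rho(n_\rho)$ and $q_\rho=n_\rho/w$. Since the control is nonanticipating, $\mathbb EM_\rho=0$.

The final position is the average of the points $b+w\rho+M_\rho/q_\rho$ with weights $q_\rho$. Convexity therefore gives, for any number $z^*$,
$$\psi_{t+w}(b)-z^*\le\sum_{\rho\in\mathcal R}\mathbb E\,T_\rho,\qquad T_\rho=q_\rho\Big[\psi_t\big(b+w\rho+M_\rho/q_\rho\big)-wN(\rho)-z^*\Big],\tag{8}$$
where $T_\rho=0$ if $n_\rho=0$. We always take $z^*\ge[b-\mu_{t+w}]^+$.

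Call $\rho$ *remote* if $\sum_Sg(S)|\rho-\rho(S)|\ge\omega\Delta$. We first bound $\mathbb ET_\rho$ for a remote rate. Let
$$y=b+w\rho-\mu_t,\qquad A=wN(\rho),\qquad B=w\sum_Sg(S)[\rho(S)-\rho]^+.$$
Since $b-\mu_{t+w}=y+B-A$, we have $A+z^*\ge G_0$, where $G_0=\max\{A,\,y+B\}$. Put $G_1=G_0-y$. Both numbers are nonnegative, and $G_0+G_1\ge A+B\ge\omega w\Delta\ge2\Lambda$. With $e=M_\rho/q_\rho$, (6) bounds the bracket in (8) by
$$1+\max\{-G_0,\ e-G_1,\ (e+\Lambda-G_0-G_1)/2\}\le1+pe+\big[\,|e|-\omega w\Delta/4\,\big]^+,$$
where $p=0$ if $G_0\le G_1$ and $p=1$ otherwise. Since $p$ is not random,
$$\mathbb ET_\rho\le1+\mathbb E\sup_{n\ge0}\big\{|M_\rho(n)|-n\omega\Delta/4\big\}.$$
By Hoeffding's lemma, $\exp(8\lambda[\pm M_\rho(n)-\lambda n])$ is a supermartingale for each $\lambda>0$. The maximal inequality gives $\mathbb P\{\sup_n[\pm M_\rho(n)-\lambda n]\ge u\}\le e^{-8\lambda u}$. Taking $\lambda=\omega\Delta/4$, we obtain $\mathbb ET_\rho\le1+1/(\omega\Delta)$.

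Every rate other than $\rho^\circ$ is remote. In case (a), so is $\rho^\circ$, and we finish by taking $z^*=[b-\mu_{t+w}]^+$.

In case (b), let $z=b+w\rho^\circ$ and take $z^*=\max\{[b-\mu_{t+w}]^+,\ \psi_t(z)-wN(\rho^\circ)\}$. By Lemma 2, we have $\psi_t(\cdot)=\mathbb E\,\psi_{t-\ell}(\cdot+\mathrm{Bin}(\ell,\rho^\circ))$. Jensen's inequality then shows that $z^*$ is at most the maximum in the statement. It remains to bound $\mathbb ET_{\rho^\circ}$.

If $\rho^\circ\in\{0,1\}$, then $M_{\rho^\circ}=0$ and $T_{\rho^\circ}\le0$. Otherwise, the second differences of $\psi_t$ are at most the largest point probability $\kappa$ of $\mathrm{Bin}(\ell,\rho^\circ)$, and $\kappa=O(1/\sqrt\ell)$. If $p$ is the right slope of $\psi_t$ at $z$, then $\psi_t(z+e)-\psi_t(z)\le pe+\kappa(e^2+|e|)$ for all $e$. Hence,
$$T_{\rho^\circ}\le p\,M_{\rho^\circ}+\kappa w\Big[1+\max_{1\le n\le w}M_{\rho^\circ}(n)^2/n\Big].$$
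By the maximal form of Hoeffding's inequality, the maximum over $2^{k-1}<n\le2^k$ exceeds $u$ with probability at most $2e^{-u}$. There are $1+\lceil\log_2w\rceil$ such ranges, so the expected overall maximum is $O(\ln\ln\tau)$. Taking expectations completes the proof. □

# 3 Dropping the Penalty Parameters under the Markov Chain Choice Model

## 3.1 Geometry of the Purchase Probabilities

A Markov chain choice model is given by first-choice probabilities $\lambda$ and a substochastic matrix $\Gamma$ with spectral radius less than one. The vector $P(S)$ is the $x$ component of the unique solution to
$$x+z=\lambda+\Gamma^\top z,\qquad x_j=0\ \ (j\notin S),\qquad z_j=0\ \ (j\in S).\tag{9}$$
This class includes independent demands and the logit model with disjoint consideration sets.

For any admissible model, we define
$$\theta_{jk}=\frac{P_j(\{j\})-P_j(\{j,k\})}{P_k(\{j,k\})}\in[0,1),\qquad s_j(x)=P_j(\{j\})-x_j-\sum_{k\ne j}\theta_{jk}x_k,$$
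and we write $s_j(S)$ for $s_j(P(S))$. The function $s_j$ is the only affine function with coefficient $-1$ on $x_j$ that vanishes at $P(\{j\})$ and at every $P(\{j,k\})$. By (A1) and (A2), for $j\notin S$,
$$s_j(S)-s_j(S+j)\ge P_{\mathcal J}(S+j)-P_{\mathcal J}(S)>0.\tag{10}$$

These functions detect the Markov chain choice model. The proof below uses the parameter formulas of Blanchet et al. (2016). Gupta and Hsu (2017) use related linear relations to identify the parameters.

**Lemma 5** *An admissible model is a Markov chain choice model if and only if $s_j(S)=0$ whenever $j\in S$.*

**Proof** For a Markov chain choice model, let $z(x)=(I-\Gamma^\top)^{-1}(\lambda-x)$. The affine function $z_j$ has a negative coefficient on $x_j$ and vanishes at $P(S)$ for all $S\ni j$. It is therefore a positive multiple of $s_j$.

Conversely, let $\lambda=P(\mathcal J)$, $\Gamma_{kk}=0$ and $\Gamma_{kl}=[P_l(\mathcal J-k)-P_l(\mathcal J)]/\lambda_k$ for $l\ne k$. This matrix is nonnegative with row sums less than one. With $z(x)$ as above, $z(P(\mathcal J))=0$ and $z(P(\mathcal J-k))$ is $\lambda_k$ times the $k$th unit vector. The $|\mathcal J|$ points $P(\mathcal J)$ and $P(\mathcal J-k)$, $k\ne j$, are thus affinely independent. Both $z_j$ and $s_j$ vanish at these points, so they have the same zero set. It follows that $P(S)$ and $z(P(S))$ solve (9) for every $S$. □

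Let $\mathcal Q$ be the convex hull of $\{P(S):S\subseteq\mathcal J\}$. Without penalty parameters, the legs agree on a point of $\mathcal Q$, but each may write this point as a different mixture of offer sets. A leg prefers a mixture with widely dispersed rates, because it can then slow its sales when seats are scarce.

The next lemma shows that a single mixture is the most dispersed one for all legs that need it. It is a local version of a familiar fact from Choquet theory, that a point of a simplex has a unique maximal representing measure (Phelps 2001). The description of $\mathcal Q$ in the first step is due to Feldman and Topaloglu (2017).

**Lemma 6** *For an admissible Markov chain choice model, there is $\epsilon>0$ with the following property. For every $x\in\mathcal Q$, there are a distribution $g$ with $\sum_Sg(S)P(S)=x$ and a nonempty family of sets $\mathcal F$ such that*

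*(a) $g(S)\ge\epsilon$ for all $S\in\mathcal F$;*

*(b) if an affine function $f$ vanishes at $P(S)$ for all $S\in\mathcal F$, then $g$ maximizes $\sum_Sg'(S)[f(P(S))]^+$ over all distributions $g'$ with $\sum_Sg'(S)P(S)=x$.*

**Proof** By Lemma 5 and (10), $\mathcal Q$ lies in the bounded polyhedron $\{x:x_j\ge0,\ s_j(x)\ge0\text{ for all }j\}$. On this polyhedron, $z(x)\ge0$ and $x_j+z_j(x)\ge\lambda_j>0$, so $x_j$ and $s_j(x)$ never vanish together. At a vertex, exactly one of them must therefore vanish for each $j$, and the vertex solves (9) for some $S$. The polyhedron is thus equal to $\mathcal Q$.

Fix $x^0\in\mathcal Q$. Let $I_0=\{j:x^0_j=0\}$, $I_1=\{j:s_j(x^0)=0\}$ and $I=I_0\cup I_1$. Put $\sigma_j(x)=x_j$ for $j\in I_0$ and $\sigma_j(x)=s_j(x)$ for $j\in I_1$. Take $\mathcal F=\{S:S\cap I=I_1\}$. The convex hull $F$ of $\{P(S):S\in\mathcal F\}$ is the face of $\mathcal Q$ with $x^0$ in its relative interior. Its affine hull is $\{x:\sigma_j(x)=0\text{ for all }j\in I\}$. For $j\in I$, let $S_j=I_1\triangle\{j\}$. At $P(S_j)$, the function $\sigma_j$ is positive and the other $\sigma_k$ vanish.

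For $x\in\mathcal Q$ near $x^0$, set $g(S_j)=\sigma_j(x)/\sigma_j(P(S_j))$. These weights are nonnegative and small. The point
$$\Big[x-\sum_{j\in I}g(S_j)P(S_j)\Big]\Big/\Big[1-\sum_{j\in I}g(S_j)\Big]$$
lies in the affine hull of $F$ and is close to $x^0$. It is therefore a mixture of $\{P(S):S\in\mathcal F\}$ with all weights bounded away from zero. This defines $g$ and gives (a) on a neighborhood of $x^0$. Finitely many such neighborhoods cover $\mathcal Q$, so one $\epsilon$ works everywhere.

An affine function that vanishes on $F$ has the form $f=\sum_{j\in I}\gamma_j\sigma_j$. On $\mathcal Q$, we have $f^+\le\sum_j\gamma_j^+\sigma_j$, with equality wherever at most one $\sigma_j$ is positive. The objective in (b) is thus at most $\sum_j\gamma_j^+\sigma_j(x)$, and $g$ attains this value. □

## 3.2 Comparing the Upper Bounds

We can now merge the schedules of the different legs into one.

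**Theorem 1** *Fix a network, a number $\delta>0$ and finitely many phases, each with its own revenues and admissible Markov chain choice model. There is a constant $C$ such that*
$$0\le Z_{RA}-Z_{AP}\le Z_{RA}-Z_{PL}\le C\sqrt{\ln\tau}\,\ln\ln\tau$$
*for all capacities and all $\tau\ge3$, provided that every phase has at least $\delta\tau$ periods.*

**Proof** We may assume that $\tau$ is large, since all bounds lie between zero and $\tau\max_jr_j$. Let $\{h^i\}$ attain $Z_{RA}$ in Lemma 1. We construct a common schedule $h$ one phase at a time.

Consider a phase of length $T$. The mean of $P(S)$ under $h^i_t$, averaged over the phase, is a point $x\in\mathcal Q$ that does not depend on $i$. Take $g$ and $\mathcal F$ from Lemma 6, choose $S^\circ\in\mathcal F$ and let $H(S)=Tg(S)$.

Let $W=\lceil2\Lambda/\Delta\rceil$. Set $H'(S)=\min\{H(S),W\}$ for $S\ne S^\circ$, and choose $H'(S^\circ)\in[W,W+1)$ so that $w=\sum_SH'(S)$ is an integer. We have $w\le2^{|\mathcal J|+1}W$. For large $\tau$, it follows that $w\le T/2$, and $H(S)\ge\epsilon\delta\tau\ge W+1$ for all $S\in\mathcal F$.

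The schedule $h$ uses the distribution $(H-H')/(T-w)$ in the first $T-w$ periods of the phase and $H'/w$ in the last $w$ periods. In every phase, it has the same expected sales as each $h^i$. Its revenue is therefore $Z_{RA}$, and it has the same $\mu_t$ as $h^i$ at the phase boundaries.

Fix a leg $i$. Let $\psi_t$ and $\hat\psi_t$ be the functions (4) for $h$ and $h^i$, respectively. We claim that if $\psi_t\le\hat\psi_t+E$ at the first period $t$ of a phase, where $E\ge0$, then
$$\psi_{t+T}\le\hat\psi_{t+T}+E+O(\sqrt{\ln\tau}\,\ln\ln\tau).\tag{11}$$
We use Lemma 4 with $\rho^\circ=\rho_i(S^\circ)$ and $\omega=W/w\ge2^{-|\mathcal J|-1}$.

Suppose first that some set with $H(S)\ge W$ has a rate other than $\rho^\circ$. Lemma 4(a) gives $\psi_{t+T}(b)\le[b-\mu_{t+T}]^++O(1)$, and (11) follows by applying (5) to $h^i$.

Otherwise, all sets in $\mathcal F$ and all sets used in the first $T-w$ periods have rate $\rho^\circ$. Lemma 4(b) applies with $\ell=T-w\ge\delta\tau/2$, and its error term is $O(\sqrt{\ln\tau}\,\ln\ln\tau)$. Since $H$ and $H'$ differ only on sets with rate $\rho^\circ$, we have
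$$wN(\rho^\circ)=\sum_SH(S)[\rho^\circ-\rho_i(S)]^+\ge\sum_{u=t}^{t+T-1}\sum_Sh^i_u(S)[\rho^\circ-\rho_i(S)]^+.$$
The inequality is Lemma 6(b) with $f(x)=\rho^\circ-\sum_{j\in\mathcal J_i}x_j$. Applying (5) to $h^i$ now shows that the maximum in Lemma 4(b) is at most $\hat\psi_{t+T}(b)+E$. This proves (11).

We have $\psi_1=\hat\psi_1$ and $\hat\psi_{\tau+1}(0)=0$. Using (11) in each phase gives $o_i(h)=O(\sqrt{\ln\tau}\,\ln\ln\tau)$ for every leg. Let $e^i_t(S)$ be the numbers in Lemma 3 for leg $i$, and move probability $\max_ie^i_t(S)$ from each $S$ to the empty set. The resulting schedule is feasible for all legs, and the lost revenue is at most $\max_jr_j\sum_io_i(h)/\Delta$. Lemma 1 completes the proof. No constant in the argument depends on the capacities. □

Without penalty parameters, the maximization in (2) is an ordinary assortment problem, which can be solved in polynomial time under the Markov chain choice model (Blanchet et al. 2016). On a fixed network, these easy subproblems thus recover all but $o(\log\tau)$ of the improvement $Z_{LP}-Z_{PL}$.

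# 4 Valuing the Penalty Parameters under Other Choice Models

## 4.1 Constructing the Capacities

We return to stationary problems. Both constructions in this section begin with a set $S^\circ$ that is offered most of the time. We call
$$\nu_i(S)=[\rho_i(S^\circ)-\rho_i(S)]^+$$
the *relief* that $S$ gives to leg $i$. The next lemma chooses capacities under which each leg needs a prescribed amount of relief.

**Lemma 7** *Suppose that $0<\rho_i(S^\circ)<1$ for all legs. For each leg $i$, let $y^i$ be nonnegative weights on the sets other than $S^\circ$, with $Y_i=\sum_Sy^i(S)\nu_i(S)>0$. Suppose that neither*
$$\bar u=\sum_Sy^i(S)[P(S)-P(S^\circ)]\qquad\text{nor}\qquad\sum_Sy^i(S)[\phi(S)-\phi(S^\circ)]$$
*depends on $i$. Then there are $\epsilon>0$ and capacities $c(\tau)$ such that, for large $\tau$,*

*(a) every schedule feasible for leg $i$ satisfies $\sum_t\sum_Sh_t(S)\nu_i(S)\ge\epsilon Y_i\sqrt\tau-1$;*

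*(b) $Z_\phi\ge\tau R(S^\circ)+\epsilon\sqrt\tau\,r\cdot\bar u-o(\sqrt\tau)$.*

**Proof** Let $c_i$ be the smallest nonnegative integer with $\mathbb E[\mathrm{Bin}(\tau,\rho_i(S^\circ))-c_i]^+\le\epsilon Y_i\sqrt\tau$. For large $\tau$, we have $c_i\ge1$, so this expectation is at least $\epsilon Y_i\sqrt\tau-1$. Part (a) follows from (5) over the whole horizon, with $b=0$ and $\rho=\rho_i(S^\circ)$.

By the central limit theorem, $[c_i-\tau\rho_i(S^\circ)]/\sqrt\tau$ has a limit, and this limit tends to infinity as $\epsilon\downarrow0$. We fix $\epsilon$ so small that the limit exceeds $\epsilon\sum_{j\in\mathcal J_i}\bar u_j$ for every leg.

Let $w=\lceil4\Lambda/\Delta\rceil$. The schedule $h^i$ offers $S^\circ$ in the first $\tau-w$ periods. In each remaining period, it offers $S\ne S^\circ$ with probability $\epsilon\sqrt\tau\,y^i(S)/w$ and offers $S^\circ$ otherwise. For large $\tau$, the probability of $S^\circ$ is at least $1/2$ and $\mu_{\tau+1}\ge0$. These schedules have the same means of $(P,\phi)$ in every period, and their revenue is $\tau R(S^\circ)+\epsilon\sqrt\tau\,r\cdot\bar u$.

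Apply Lemma 4(b) with $b=0$, $\omega=1/2$ and $\ell=\tau-w$. The maximum there is zero by the choice of $c_i$, so $o_i(h^i)=O(\ln\tau)$.

Let $e^i_t(S)$ be the numbers in Lemma 3, and let $\pi_t$ be the largest ratio $e^i_t(S)/h^i_t(S)$ over all $i$ and all $S$ with $h^i_t(S)>0$. Every positive $h^i_t(S)$ is $\Omega(1/\sqrt{\ln\tau})$, so $\sum_t\pi_t=O(\ln^{3/2}\tau)$. In period $t$ of every schedule, we move the same fraction $\pi_t$ of all probability to the empty set. The schedules become feasible, their means still agree, and the revenue falls by $o(\sqrt\tau)$. Lemma 1 gives (b). □

## 4.2 Networks with Two Flight Legs

The next theorem shows that the Markov chain assumption in Theorem 1 cannot be weakened within the admissible models.

**Theorem 2** *Suppose that an admissible choice model is not a Markov chain choice model. Then there are a network with two legs, nonnegative revenues and capacities $c(\tau)$ such that $Z_{RA}-Z_{AP}=\Theta(\sqrt\tau)$ as $\tau\to\infty$.*

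**Proof** The upper bound is (7). For the lower bound, we use Lemma 5 to choose an inclusion-minimal set $U$ with $s_j(U)\ne0$ for some $j\in U$, and we fix this $j$. We have $|U|\ge3$. By minimality and (10), if $m\in U$, $S\subseteq U$ and $S+m\ne U$, then
$$s_m(S)=0\ \text{ if }m\in S,\qquad s_m(S)>0\ \text{ if }m\notin S.\tag{12}$$

*Choosing the offer sets.* We define $S^\circ$, $S'$ and $k\in U\setminus S^\circ$ in two cases.

In Case A, $s_j(U)<0$. We take $S^\circ=\{j\}$, $S'=U$ and $k\in U-j$ such that
$$P_j(U)+\theta_{jk}P_k(U)<P_j(\{j\}).\tag{13}$$
To see that $k$ exists, note that (A1) bounds the left side by $P_j(\{j,k\})+\theta_{jk}P_k(\{j,k\})=P_j(\{j\})$. Suppose that equality holds for every $k\in U-j$. Then $\sum_{l\in U-j-k}\theta_{jl}P_l(U)=-s_j(U)>0$ for every such $k$, so $\theta_{jk},\theta_{jl}>0$ for two distinct $k,l\in U-j$. Equality forces $P_j(U)=P_j(\{j,k\})$, $P_k(U)=P_k(\{j,k\})$ and $P_l(U)=P_l(\{j,l\})$. By (A1), the same holds with $\{j,k,l\}$ in place of $U$. Therefore,
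$$P_{\mathcal J}(\{j,k,l\})-P_{\mathcal J}(\{j,k\})=P_l(\{j,l\})>(1-\theta_{jl})P_l(\{j,l\})=P_{\mathcal J}(\{j,l\})-P_{\mathcal J}(\{j\}),$$
which contradicts (A3).

In Case B, $s_j(U)>0$. We take any distinct $k,l\in U-j$ and let $S^\circ=U-k$ and $S'=U-l$.

*Choosing the two mixtures.* For $m\in U$, let $u_m=P(S^\circ\triangle\{m\})-P(S^\circ)$. By (A1) and (A2), these vectors are the columns of a strictly diagonally dominant matrix on $\mathbb R^U$. We can thus write
$$P(S')-P(S^\circ)=\sum_{m\in U}\gamma_mu_m.$$
Since $s_j(S^\circ)=0$, this gives $s_j(S')=\sum_m\gamma_m\,s_j(S^\circ\triangle\{m\})$. By (12), this identity reads $s_j(U)=\gamma_j\,s_j(\varnothing)$ in Case A. In Case B, it reads $0=\gamma_j\,s_j(S^\circ-j)+\gamma_k\,s_j(U)$, and the $k$th coordinate shows that $\gamma_k=P_k(S')/P_k(U)>0$. In both cases, $\gamma_j<0$.

Let $y^1$ give weight $\gamma_m^+$ to each $S^\circ\triangle\{m\}$. Let $y^2$ give weight one to $S'$ and weight $[-\gamma_m]^+$ to each $S^\circ\triangle\{m\}$. These two families of weights have the same $\bar u$.

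*Choosing the network.* Let $D=\{m\in S^\circ:\gamma_m\le0\}$, which contains $j$. We take
$$\mathcal J_1=S^\circ+k,\qquad \mathcal J_2=D\cup(\mathcal J\setminus S^\circ).$$
Both legs are used by $j$ and $P_{\mathcal J}(S^\circ)<P_{\mathcal J}(U)$, so $0<\rho_i(S^\circ)<1$. By (1), $\nu_2(S^\circ-j)>0$, and hence $Y_2>0$.

A set containing $D$ is reached from $S^\circ$ by removing itineraries outside $\mathcal J_2$ and adding itineraries in $\mathcal J_2$. By (1), it gives no relief to leg 2. Thus,
$$\nu_2(S)\le|D\setminus S|\quad\text{for all }S.\tag{14}$$

*Choosing the revenues.* We claim that there are $r\ge0$ and $M,\eta>0$ such that
$$R(S)-R(S^\circ)+M\nu_1(S)+\eta\,|D\setminus S|\le0\quad\text{for all }S,\tag{15}$$
with equality on the support of $y^1$. Define
$$\zeta=\frac{P_{S^\circ}(S^\circ)-P_{S^\circ}(S^\circ+k)}{P_k(S^\circ+k)}\in[0,1),\qquad \xi=\frac{\sum_{m\in D}s_m(S^\circ+k)}{P_k(S^\circ+k)},$$
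and, for $S\subseteq U$,
$$f_1(S)=P_{S^\circ}(S)+\zeta P_k(S)-P_{S^\circ}(S^\circ),\qquad f_2(S)=\xi P_k(S)-\sum_{m\in D}s_m(S).$$
Both functions are affine in $P(S)$ and vanish at $S^\circ$ and $S^\circ+k$. On $U$, we let $r$ be the coefficient vector of $Mf_1+f_2$. Outside $U$, we let $r$ be zero. For $S\subseteq U$, the left side of (15) is then
$$M\,[f_1(S)+\nu_1(S)]+\big[f_2(S)+\eta\,|D\setminus S|\big],\qquad\text{where}\quad f_1(S)+\nu_1(S)=\max\{f_1(S),\,-(1-\zeta)P_k(S)\}.$$

Suppose that $k\notin S$. Then $f_1(S)\le0$ by (1), so the first bracket is zero. By (12), the second bracket is nonpositive once $\eta$ is small enough, and it is zero if $D\subseteq S$.

Suppose that $k\in S$. We have $f_1(S)=\zeta P_{S^\circ+k}(S)+(1-\zeta)P_{S^\circ}(S)-P_{S^\circ}(S^\circ)$. By (1), this strictly increases when we add a member of $S^\circ$, and weakly increases when we remove an itinerary outside $S^\circ+k$. The first bracket is therefore nonpositive, and it can vanish only if $S\supseteq S^\circ+k$ and $f_1(S)=0$. When it vanishes, so does the second bracket:

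- In Case A, we have $D=\{j\}$ and $\xi=0$, and $S\ne U$ by (13). Thus, (12) gives $s_j(S)=0$.
- In Case B, we have $S=U=S^\circ+k$.

Taking $M$ large now gives (15) for all $S\subseteq U$. Each set in the support of $y^1$ is either $S^\circ+k$ or a subset of $U-k$ that contains $D$, so equality holds there.

To extend (15) to all sets, observe that $R(S)+M\nu_1(S)$ is the maximum of two affine functions of $P(S)$, both with zero coefficients outside $U$. Take the one that attains the maximum, and remove from $S$ all itineraries with nonpositive coefficients. We obtain a subset of $U$. By (A1), the affine function has not decreased, and neither has $|D\setminus S|$. Thus, (15) holds for $S$.

Finally, $r_m\ge0$ for $m\ne k$ by construction. The identity $R(S^\circ+k)=R(S^\circ)$ and (A1) then give $r_k\ge0$. This proves the claim.

*Comparing the bounds.* Summing (15) with weights $y^1$ gives $r\cdot\bar u=-MY_1$. Summing it with weights $y^2$ and using (14) gives $r\cdot\bar u\le-\eta Y_2<0$, so $Y_1>0$. Lemma 7, with no features, provides capacities such that
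$$Z_{RA}\ge\tau R(S^\circ)-\epsilon MY_1\sqrt\tau-o(\sqrt\tau).$$
Let $(h^1,h^2)$ attain $Z_{AP}$ in Lemma 1. The two schedules offer each itinerary with the same probability, so $|D\setminus S|$ has the same mean under both. We sum (15) with weights $h^1_t(S)$, and then use (14) and Lemma 7(a) for both legs, to obtain
$$Z_{AP}\le\tau R(S^\circ)-M(\epsilon Y_1\sqrt\tau-1)-\eta\,(\epsilon Y_2\sqrt\tau-1).$$
Therefore, $Z_{RA}-Z_{AP}\ge\epsilon\eta Y_2\sqrt\tau-o(\sqrt\tau)$. □

Theorems 1 and 2 together give the following characterization.

**Corollary 1** *For stationary problems with a fixed admissible choice model, the following are equivalent.*

*(a) The model is a Markov chain choice model.*

*(b) For every network and all nonnegative revenues, $\sup_c\,(Z_{RA}-Z_{AP})=o(\sqrt\tau)$.*

*(c) For every network and all nonnegative revenues, $\sup_c\,(Z_{RA}-Z_{PL})=o(\log\tau)$.*

To illustrate, take three itineraries with $P_j(S)=f(|S|)$ for $j\in S$. By Lemma 5, this is a Markov chain choice model exactly when $1/f(1)$, $1/f(2)$ and $1/f(3)$ form an arithmetic progression. The mixture of two logit models given by $f(m)=\frac12[\frac1{1+m}+\frac1{2+m}]$ yields $12/5$, $24/7$ and $40/9$, which falls under Case A. Here, $S^\circ=\{1\}$. The first leg deviates to $\{1,2\}$ and $\{1,3\}$, whereas the second deviates to $\varnothing$ and $\{1,2,3\}$. The two plans have identical expected sales, so no revenue allocation can distinguish them. A penalty parameter on itinerary 1 can, because only the second leg ever closes it.

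## 4.3 Counting the Penalty Terms

One may hope that a moderately larger family of penalty terms, such as one for each pair of itineraries, always comes close to $Z_{PL}$. The next theorem rules this out, even if the family is tailored to the choice model.

**Theorem 3** *For every $n\ge4$, there are admissible random utility models with $n+1$ itineraries, arbitrarily close to a multinomial logit model, with the following property. Let $\phi$ be the feature map of AP decomposition, or any feature map with*
$$d<\binom n{\lfloor n/2\rfloor}-n$$
*components. Then there are a network, positive revenues and capacities $c(\tau)$ such that $Z_\phi-Z_{PL}=\Theta(\sqrt\tau)$ as $\tau\to\infty$.*

**Proof** Let $\mathcal J=\{0,\ldots,n\}$ and $p=\lfloor n/2\rfloor$. For a small $\chi>0$, set $P_j(S)=f(|S|)$ for $j\in S$, where
$$f(m)=\frac1{n+m}\quad(m\ne p+1),\qquad f(p+1)=\frac1{n+p+1-\chi}.$$
At $\chi=0$, this is a logit model.

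To see that it remains a random utility model, let a customer draw a length $l\in\{0,\ldots,n+1\}$ with probability $\pi_l$, followed by a uniformly random preference list of that length. When $m$ itineraries are offered, nothing is sold with probability $\sum_l\pi_l\binom{n+1-m}l/\binom{n+1}l$. Equating this to $1-mf(m)$ for $m=0,\ldots,n+1$ gives an invertible triangular system, whose equation for $m=0$ is $\sum_l\pi_l=1$. Its solution is strictly positive at $\chi=0$, since every list length is possible under the logit model. It remains positive for small $\chi$. The model is thus a random utility model, and $\pi_1>0$ gives (A2).

Let $S^\circ=\{0\}$. For each $K\subseteq\{1,\ldots,n\}$ with $|K|=p$, let $S_K=K+0$. Consider first the revenues $r_0=1$ and $r_j=\zeta$ for $j\ge1$, where $\zeta=(1-\chi/p)/(n+1)$. The sets $S^\circ$ and $S_K$ all earn $1/(n+1)$. Every other set earns strictly less. Indeed, a set without itinerary 0 earns at most $\zeta$, and a set with itinerary 0 and $m\notin\{0,p\}$ others earns $(1+\zeta m)/(n+1+m)$.

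Put $A=f(1)-f(p+1)>0$. Each vector $P(S_K)-P(S^\circ)$ has zeroth coordinate $-A$, and its other coordinates sum to $pf(p+1)$. These vectors therefore span a space of dimension at most $n$. By the bound on $d$, there are coefficients $\gamma_K$, not all zero, such that
$$\sum_K\gamma_K[P(S_K)-P(S^\circ)]=0,\qquad\sum_K\gamma_K[\phi(S_K)-\phi(S^\circ)]=0.$$
For AP decomposition, the first equation implies the second, and it has a nonzero solution since $\binom np>n$. The zeroth coordinate gives $\sum_K\gamma_K=0$, so we can normalize to $\sum_K\gamma_K^+=\sum_K[-\gamma_K]^+=1$.

We create one leg for each $K$ with $\gamma_K\ne0$, used by the itineraries in $\mathcal J\setminus K$. (If an itinerary uses none of these legs, we may give it a leg with capacity $\tau$, which changes no bound by Lemma 1.) On leg $K$, the set $S^\circ$ has rate $f(1)$ and $S_K$ has rate $f(p+1)$. Every other $S_{K'}$ has rate at least $2f(p+1)\ge f(1)$. Thus, $\nu_K(S_{K'})=A\,\mathbf 1(K=K')$.

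We now raise $r_0$ to $1+\eta$, so that $R(S_K)-R(S^\circ)=-\eta A$. For small $\eta>0$, we have
$$R(S)-R(S^\circ)+\eta\sum_{K:\gamma_K\ne0}\nu_K(S)\le0\quad\text{for all }S.\tag{16}$$
For $S^\circ$ and the sets $S_K$, this is immediate. For the other sets, it follows from their strict suboptimality at $\eta=0$.

If $\gamma_K>0$, we give leg $K$ the weights $y^K(S_{K'})=\gamma_{K'}^+$. If $\gamma_K<0$, we give it the weights $y^K(S_{K'})=[-\gamma_{K'}]^+$. Lemma 7 applies with $Y_K=A|\gamma_K|$ and $r\cdot\bar u=-\eta A$, and it yields
$$Z_\phi\ge\tau R(S^\circ)-\epsilon\eta A\sqrt\tau-o(\sqrt\tau).$$
A schedule that is feasible for all legs must satisfy Lemma 7(a) for all of them at once. Since $\sum_KY_K=2A$, (16) gives
$$Z_{PL}\le\tau R(S^\circ)-2\epsilon\eta A\sqrt\tau+O(1).$$
This proves the lower bound. The upper bound follows from $Z_\phi\le Z_{RA}\le Z_{LP}$ and (7). □

# 5 Conclusions

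Among admissible choice models, the Markov chain choice models are exactly those under which revenue allocations alone always match the piecewise-linear bound up to $o(\sqrt\tau)$, and the gap is then $o(\log\tau)$. Under every other admissible model, the penalty parameters of AP decomposition are worth $\Theta(\sqrt\tau)$ on some two-leg network. Under some random utility models, closing the remaining gap on all networks takes exponentially many penalty terms.

These results concern the upper bounds and do not compare the policies derived from them. The constant in Theorem 1 depends on the network, the revenues, the phases and the choice models, and our proof allows it to be exponential in the number of itineraries. The examples in Section 4 use capacities within $O(\sqrt\tau)$ of the expected demand under one offer set. We do not know whether the gap in Theorem 1 is bounded by a constant, or what happens with group reservations.
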